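# The Polynomial Cost of an Unknown Moment Order in Testing Treatment-Effect Homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much sensitivity a test of treatment-effect homogeneity loses when the moment order of the outcome is unknown. The test must hold its level whenever the outcome has a bounded conditional moment of order $p_0\in(1,2]$. Power is evaluated at laws with a moment of any order $p\ge p_0$ and a $\gamma$-Hölder effect, where $\gamma\ge d/4$ and $d$ is the covariate dimension. We obtain the optimal $L_2$ separation exponent, and one test attains it for all $p$ and $\gamma$. The result assumes fixed overlap and a covariate density bounded above and below. It holds when the propensity is supplied. It also holds for an unknown propensity when the known nuisance Hölder exponents lie in $(0,1]$ and sum to at least $d$ times the separation exponent. Whenever $p_0<p\le2$, the loss is a power of the sample size, and in one regime it is determined by triples of nearby large outcomes. In the one-dimensional uniform-design model with $p\le2$ and smoothness exponents at most one, some enlargement of the null is free, up to logarithms, exactly when confounding strictly determines the minimax rate.

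## 1 Introduction

This paper establishes the cost of adapting a homogeneity test to the tails of the outcome. Its starting point is the source paper [S], which finds the minimax separation rate for testing constancy of a conditional mean effect when a moment order $p\in(1,2]$ is public. With a supplied propensity and one covariate, that rate is $n^{-E_0(p)}$, where

$$E_0(p)=\frac{2\gamma q}{2\gamma+q},\qquad q=\frac{p-1}{p}.$$

The clipping levels of the attaining test depend on $p$. Section 7.1 of [S] asks what it costs to choose the tuning from the data while retaining calibration over the whole null.

The moment order enters the null hypothesis as well as the alternative. An analyst who trusts only an order $p_0$ must control size over that larger null, and would like the sensitivity available at the true order $p$. Write $q_0=(p_0-1)/p_0$ and $\delta=d/\gamma$. For $1<p_0\le2$, $p\ge p_0$ and $\gamma\ge d/4$, our main result identifies the best possible separation as $n^{-E}$, up to logarithms, where

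$$\frac1E=\max\left\{\frac1{q_0},\ \ 2+\frac\delta2,\ \ \frac1q+\frac\delta2+\frac\Delta2\right\},\qquad
\Delta=\min\left\{\frac{p-p_0}{(p-1)(p+p_0-2)},\ \frac{\delta}{2p+1}\right\}.\tag{1}$$

Theorem 1 proves this for a supplied propensity. It also covers an unknown propensity whose Hölder exponent $\alpha\le1$ and baseline exponent $\beta\le1$ are known and satisfy $\alpha+\beta\ge dE$. The covariate density is unknown and bounded above and below.

The term $1/q_0$ reflects outcomes too rare to be observed. The term $2+\delta/2$ is the classical rate of quadratic testing. The penalty $\Delta$ is the new feature. It is positive whenever $p>p_0$, so no test is minimax, even up to logarithms, at two different moment orders in $(1,2]$. The obstruction persists when the null is only slightly larger than the true class and unobserved outcomes are irrelevant.

The attaining test builds confidence bounds for local averages of products of two or three clipped moments. It rejects when these bounds contradict an inequality that every null law satisfies. Its validity uses only the order $p_0$, so it can be run over a grid of values of $p$ and $\gamma$.

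Rough confounding changes the conclusion. In the model of [S], Theorem 2 and Corollary 1 show that the minimax order survives some enlargement of the null, up to logarithms, exactly in the rough-confounding phase of that paper.

Sections 2 and 3 give related work and the setup. Section 4 states the frontier, Section 5 constructs the test, and Section 6 treats rough confounding. Section 7 discusses limitations. The appendices contain the proofs.

## 2 Related work

Crump et al. [2008] introduced sieve tests of conditional mean-effect homogeneity. Lu and Song [2026] and Yu [2026] give recent asymptotic procedures based on orthogonal scores. The closest work is [S], which treats the case $p_0=p$. We borrow its model, its rare-outcome alternatives and its use of independent evaluation blocks. In Section 6 we also borrow its matching of outcome size to correction resolution. Those corrections descend from Robins et al. [2008]; see also Kennedy et al. [2024].

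For a fixed null, adaptation to the smoothness of the signal costs only an iterated logarithm [Spokoiny, 1996]. Larger losses can occur when the null depends on the unknown parameter. Kotekal and Kundu [2023] prove such a loss for the smoothness of the mean in heteroskedasticity testing. The requirement of validity on a large class and efficiency on a smaller one follows the theory of honest confidence sets [Robins and van der Vaart, 2006].

For a scalar mean, median-of-means estimation does not need to know the moment order [Devroye et al., 2016], whereas inference needs some tail restriction [Bahadur and Savage, 1956]. The term $1/q_0$ in (1) is a quantitative form of the latter argument. Hammouda et al. [2026] study scalar inference with unknown variance. Comminges et al. [2021] and Li et al. [2023] obtain high-dimensional rates over specified heavy-tailed noise classes. To our knowledge, the penalty $\Delta$ has not appeared before.

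Matching low-order moments of cell probabilities is a standard device in distribution testing [Valiant, 2011]. Batu and Canonne [2017] use pair and triple collisions to test uniformity. Our confidence bounds are of empirical Bernstein type [Maurer and Pontil, 2009]. The use of histograms for effects smoother than Lipschitz follows Ingster [1987] and Arias-Castro et al. [2018].

## 3 Setup and assumptions

We observe $n$ independent records $(X,A,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. Write $e(x)=P(A=1\mid X=x)$ and

$$\mathbb E[Y\mid X,A]=m_0(X)+A\,\tau(X).$$

The ball $\mathcal H^s$ contains the functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by 20, and whose derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant 20.

**Definition 1. (Model $\mathcal M(p,\gamma)$)** A law belongs to $\mathcal M(p,\gamma)$ under the following restrictions.

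- **(Design.)** $X$ has a density $f$ with $1/2\le f\le2$.
- **(Overlap.)** $1/4\le e\le3/4$.
- **(Means.)** $|m_0|\le1/2$, $|\tau|\le1/2$, and $\tau\in\mathcal H^\gamma$.
- **(Moment order $p$.)** $\mathbb E[|Y|^p\mid X,A]\le10$. For $p=\infty$, $|Y|\le1$.

The classes decrease as $p$ increases.

**Definition 2. (Experiments)** In experiment S, the test receives $e$, and no smoothness is required of $e$ or $m_0$. In experiment U, $e$ is unknown, and all laws also satisfy $e\in\mathcal H^\alpha$ and $m_0\in\mathcal H^\beta$ for public $\alpha,\beta\in(0,1]$.

**Definition 3. (Null and errors)** Fix $p_0\in(1,2]$. The null $H_0(p_0)$ consists of the laws of moment order $p_0$ with constant $\tau$. Put $D(P)=\inf_c\|\tau-c\|_{L_2(dx)}$. For a possibly randomized test $\phi$, define

$$a_n(\phi)=\sup_{P\in H_0(p_0)}\mathbb E_P\phi,\qquad
b_n(\phi;p,\gamma,\rho)=\sup_{P\in\mathcal M(p,\gamma),\ D(P)\ge\rho}\mathbb E_P(1-\phi).$$

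Throughout, $H=(\log n)^2$ and $\bar p=(p+p_0)/2$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every $b$, uniformly over the laws and tunings considered. Polynomially many such events hold simultaneously.

Constants $C$ depend only on $d,p_0,\alpha,\beta$ unless stated otherwise. The relation $x\lesssim y$ means $x\le(\log n)^Cy$ for large $n$. The relation $x\asymp y$ means equality up to constant factors.

We use Bernstein's inequality in the following form. A sum of independent variables bounded by $b$, with total variance $v$, is within $\sqrt{Hv}+Hb$ of its mean w.o.p.

## 4 Separation rates and the cost of an unknown moment order

For $p=\infty$, read (1) with $q=1$ and $\Delta=0$.

**Theorem 1. (Adaptation frontier)** Fix $d\ge1$, $p_0\in(1,2]$ and either experiment.

- **(Lower bound.)** For every $p\in[p_0,\infty]$ and $\gamma\ge d/4$, there is $c>0$ such that, for all large $n$, every test satisfies
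$$a_n(\phi)+b_n(\phi;p,\gamma,cn^{-E})\ge1/2.$$
This remains true when $f\equiv1$, $e\equiv1/2$ and $m_0\equiv0$ are known.

- **(Attainment.)** There is a test $\phi_n$, depending on neither $p$ nor $\gamma$, with $a_n(\phi_n)\to0$ and the following property. For every $p\in[p_0,\infty]$ and $\gamma\ge d/4$, there is $a<\infty$ such that $b_n(\phi_n;p,\gamma,\rho_n)\to0$, where
$$\rho_n=(\log n)^a\,n^{-E}\quad\text{in S},\qquad \rho_n=(\log n)^a\,n^{-\min\{E,(\alpha+\beta)/d\}}\quad\text{in U}.$$
Both errors vanish faster than every power of $n$.

Thus $E$ is the exact exponent in S, and in U whenever $\alpha+\beta\ge dE$.

For $p\le2$, taking $p_0=p$ gives $1/E=1/q+\delta/2$. Every $p_0<p$ gives a strictly smaller exponent.

For $p\ge5/2$, the third term in (1) is at most the second, because

$$\frac\Delta2\le\frac1{2(p-1)}\le\frac{p-2}{p-1}=2-\frac1q.$$

Hence $E=\min\{q_0,\,2\gamma/(4\gamma+d)\}$ in that range. A test can therefore keep the classical exponent at laws with $5/2$ moments while remaining valid down to $p_0=(4\gamma+d)/(2\gamma+d)$. It cannot do so at laws with only two moments, for any $p_0<2$.

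The following table gives the frontier for $d=\gamma=1$ and $p=2$.

| Trusted order | Regime | Exponent $E$ |
|---|---|---|
| $p_0=2$ | known moment order | $2/5$ |
| $5/3\le p_0<2$ | pairs | $p_0/(2p_0+1)$ |
| $13/8\le p_0\le5/3$ | triples | $5/13$ |
| $1<p_0\le13/8$ | unobserved outcomes | $1-1/p_0$ |

The penalty has a combinatorial explanation. An effect of size $r$ can change sign across $M\asymp r^{-\delta}$ cells. It can be carried by outcomes of size $T=r^{-1/(p-1)}$ occurring with probability $T^{-p}$. Evidence for the effect then comes from pairs of such outcomes in a common cell.

A heavier-tailed null can produce the same pairs in a sparse set of cells. It restores a zero mean there with outcomes that are $\kappa$ times larger and $\kappa$ times rarer. About $\kappa$ pairs are needed before this compensation is seen. The null moment bound limits $\kappa$, which gives the first entry of $\Delta$. Excessive sparsity creates triples in a common cell, which gives the second.

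## 5 A calibrated test from the original records

### 5.1 Scores and tuning

Let $N$ be the largest power of $2^d$ not exceeding $n/H^2$. Partition $[0,1]^d$ into $N$ congruent cubes. Each cube contains at least $H^2/4$ records w.o.p.; otherwise the test accepts. Given the cube labels, the records are independent, each with the conditional law of its cube.

A *fold* consists of two unused records from each cube $i$, written $(X_i,A_i,Y_i)$ and $(X_i',A_i',Y_i')$. For a candidate constant $c\in[-1/2,1/2]$, put $V_i=1+|Y_i|$ and

$$R_i=\{A_i-e(X_i)\}(Y_i-cA_i)\ \text{ in S},\qquad R_i=(A_i-A_i')(Y_i-cA_i)\ \text{ in U}.$$

In both cases $|R_i|\le V_i$.

Fix a tuning $(p,\delta)\in[p_0,5/2]\times[0,4]$, and compute $E$ and $\Delta$ from (1). Set $r=N^{-E}$. Let $M$ be the largest power of $2^d$ not exceeding $r^{-\delta}$. Since $\delta E\le1$, the cubes group into $M$ congruent *cells*, each containing $k=N/M$ cubes.

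Choose a power of two $T\ge1$ and a power of four $\kappa\ge1$ with

$$T\asymp r^{-1/(p-1)},\qquad\kappa\asymp r^{-\Delta}.$$

Put $\Lambda=r^2N^2/M$. Formula (1) gives

$$N^{-q_0}\le r,\qquad \sqrt M\le Nr^2,\qquad \kappa T^2\le C\Lambda,\qquad\kappa^{2p+1}\le CM.\tag{2}$$

Let $\Omega$ be the least power of two that is at least $\max\{N^{1/p},T\kappa\}$. The last two relations give $(T\kappa)^p\le CN$, so $\Omega\asymp N^{1/p}$.

The *pair case* occurs when the first entry attains the minimum defining $\Delta$. Then $(T\kappa)^{1-\bar p}\asymp r$. Otherwise we are in the *triple case*, where

$$M\asymp\kappa^{2p+1},\qquad k\ge C^{-1}(T/\kappa)^p.\tag{3}$$

*Levels* are the powers of two $\ell\ge1$, and all sums over levels are dyadic. For a cell $j$, define

$$\mu_j=\frac1k\sum_{i\in j}\mathbb ER_i,\qquad
\theta_\ell(j)=\frac1k\sum_{i\in j}\mathbb E\,R_i1\{V_i\le\ell\},\qquad
w_\ell(j)=\frac1k\sum_{i\in j}\mathbb E\,V_i1\{\ell/2<V_i\le\ell\}.$$

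Put $\theta_\ell=0$ for $\ell<1$, and $\vartheta_\ell=\theta_\ell-\theta_{\ell/2}$. Hats denote the empirical versions computed from one fold. Always $|\vartheta_\ell|\le w_\ell$. At moment order $p$,

$$w_\ell(j)\le C\ell^{1-p},\qquad|\theta_\ell(j)-\mu_j|\le C\ell^{1-p}.\tag{4}$$

Finally, set

$$\zeta_\ell=\ell^{1-p}+\ell/k,\qquad \chi_\ell=1+\ell^p/k,\qquad z=k^{-q}+k^{-1/2}.$$

The bias allowance is $B=C/n$ in S and $B=C(1/n+N^{-(\alpha+\beta)/d})$ in U.

### 5.2 Confidence bounds and null inequalities

The first fold is used for screening. The procedure *abstains* if $\hat w_\ell(j)>H^2\zeta_\ell$ for some cell $j$ and level $\ell\le n$. Otherwise, choose a level $\ell_*\asymp k^{1/p}$ and set

$$\tilde\theta=\hat\theta_{\ell_*},\qquad J=\{j:|\tilde\theta_j|\le H^2z\}.$$

Write $\langle g\rangle=M^{-1}\sum_{j\in J}g_j$ and $\|g\|=\langle g^2\rangle^{1/2}$. The subscript "all" indicates summation over every cell.

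A *monomial* is a quantity $F=\langle g_1\cdots g_t\rangle$, where $t\le3$ and each factor is some $w_\ell$, $\vartheta_\ell$ or $\theta_\ell$ with $\ell\le n$. The *envelope* of $w_\ell$ or $\vartheta_\ell$ is $\zeta_\ell$. That of $\theta_\ell$ is $\zeta_\ell+k^{-1/2}$.

Estimate the factors from separate new folds. Clip each estimate at $H^{a_0}$ times its envelope, where $a_0$ is a large fixed constant. Let $\xi_j$ be the product of the clipped estimates and $Z$ the product of the clipping levels. Define

$$F^\pm=\langle\xi\rangle\pm CH\left\{\sqrt{\langle\xi^2\rangle/M}+Z/M\right\}.$$

For a nonnegative monomial, replace both bounds by their positive parts.

The test uses three inequalities. Put

$$t(L)=CN^{-q_0}+\sum_{L<\ell\le N^{1/p_0}}\left(C\ell^{1-p_0}\langle w_\ell\rangle\right)^{1/2}.$$

In the pair case, the inequality is

$$\langle\theta_T\theta_{T\kappa}\rangle\le\|\theta_T\|\,\{B+t(T\kappa)\}.\tag{I1}$$

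In the triple case with $p\le2$, it is

$$\|\theta_T\|\le B+t(\Omega)+\sum_{T<L\le\Omega}\Gamma_L.\tag{I2}$$

Here $\Gamma_L=\|w_L\|$ for $L\le T\sqrt\kappa$. For larger $L$,

$$\Gamma_L=\left(\langle\theta_{T^2/L}^2w_L\rangle\langle w_L\rangle\right)^{1/4}+\sum_{T^2/L<a\le T}\Gamma_{a,L},\qquad
\Gamma_{a,L}=\begin{cases}\langle w_aw_L\rangle^{1/2},&aL\le\kappa T^2,\\[2pt]
\left(\langle\theta_T^2w_a\rangle\langle w_L\rangle\right)^{1/4},&aL>\kappa T^2.\end{cases}$$

In the triple case with $p>2$, put $U=T/\sqrt\kappa$ and $L_a=\min\{\Omega,\kappa T^2/a\}$. The inequality is

$$\langle\theta_U\theta_\Omega\rangle+\sum_{U<a\le T}\langle\vartheta_a\theta_{L_a}\rangle\le\|\theta_T\|\{B+t(\Omega)\}+\sum_{U<a\le T}\Psi_a,\tag{I3}$$

where

$$\Psi_a=\sum_{T^2/a<L\le L_a}\langle w_aw_L\rangle+\Big(\langle w_a^3\rangle\,\{B+t(\Omega)+\|\theta_{T^2/a}\|\}^2\sum_{L_a<L\le\Omega}\langle w_L\rangle\Big)^{1/3}.$$

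**Algorithm 1 (Adaptive homogeneity test)**

For a candidate $c$ and a tuning $(p,\delta)$, perform steps 1–3.

1. Screen as above. Abstention counts as no rejection.
2. If some cell lies outside $J$, let $u$ be $\tilde\theta\,1_{J^c}$ normalized to $\|u\|_{\rm all}=1$. On a new fold, average the $N$ variables $u_{j(i)}R_i$ after clipping them at $N^{1/p_0}$. Here $j(i)$ is the cell containing cube $i$. Reject $c$ if this average exceeds $B+CHN^{-q_0}$.
3. In the applicable inequality, replace each monomial on the left by $F^-$ and each on the right by $F^+$. Reject $c$ if the resulting inequality fails.

Let $c$ range over an evenly spaced grid of mesh $1/n$. Let $(p,\delta)$ range over an evenly spaced grid of mesh at most $1/\log n$. Both grids include their endpoints. Reject homogeneity if every candidate $c$ is rejected at some tuning.

## 6 Rough confounding and the adaptation boundary

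In this section, $d=1$, $f\equiv1$, $p\in(1,2]$, $\gamma\in[1/4,1]$, and the experiment is U. This is the model of [S]. With $S=\alpha+\beta$, put

$$E_4(p)=\frac{2S}{1+2\alpha+\beta/q+S/(2\gamma)},\qquad F(p)=\frac{2\alpha}{p-1}+\frac\beta q+\frac S{2\gamma}.$$

We use the following facts from Theorems 3 and 4 of [S]. The minimax separation order is $n^{-\min\{E_0(p),E_4(p)\}}$. At a small constant multiple of this separation, every level-$1/10$ test on $H_0(p)$ has worst-case type-II error at least $2/5$. Moreover, $E_4(p)<E_0(p)$ exactly when $F(p)<1$.

**Theorem 2. (Attainment under rough confounding)** In this model, fix $p_0\in(1,2]$. There is a test depending only on $n,p_0,\alpha,\beta$ whose size on $H_0(p_0)$ tends to zero. For every $p\in[p_0,2]$ and $\gamma\in[1/4,1]$, its worst-case type-II error tends to zero at separation $(\log n)^an^{-E_*}$, for some $a<\infty$, where

$$E_*=\min\{E_4(p),\ q_0,\ E_0(\bar p)\}.$$

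If $E_*=E_4(p)$, this separation is optimal up to logarithms.

**Corollary 1. (Exact adaptation boundary)** Fix $(p,\alpha,\beta,\gamma)$ in this model.

- **(Effect phase.)** If $F(p)\ge1$, then for every $p_0<p$, validity on $H_0(p_0)$ enlarges the required separation by a positive power of $n$.
- **(Rough phase.)** If $F(p)<1$, then for all $p_0<p$ sufficiently close to $p$, a test valid on $H_0(p_0)$ attains the minimax order up to logarithms.

The boundary $F(p)=1$ arose in [S] from the value of knowing the propensity. It also separates the models in which the moment order must be known exactly from those in which a close lower bound suffices.

## 7 Discussion and extensions

The lower bound holds in a balanced randomized experiment with a known design and a known baseline. The loss therefore comes from the outcome tails alone.

The null laws in that bound also match the alternatives in the expected frequency of every outcome value. An estimate of the marginal tail index cannot distinguish them. What must be checked is whether the large outcomes are spatially concentrated, and the pair and triple monomials perform that check.

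### 7.1 Limitations and future work

The bounds match up to powers of $\log n$, and we have not optimized those powers or the constants. The test is a theoretical construction. The restriction $\gamma\ge d/4$ corresponds to the restriction $\gamma\ge1/4$ in [S].

The nuisance exponents remain public in experiment U. When $\alpha+\beta<dE$, we determine the exact exponent only under the condition in Theorem 2. The remaining parameter values are open. Unlike those of [S], the proofs here have not been machine-checked.

# Appendices

## A Score means

**Lemma 1. (Bias and signal)** If $\tau\equiv c_0$ and $|c-c_0|\le1/n$, then $\max_j|\mu_j|\le B$. If $\tau\in\mathcal H^\gamma$, then for every candidate $c$,

$$\|\mu\|_{\rm all}\ge D(P)/32-C_\gamma M^{-\gamma/d}-B.$$

*Proof.*

1. Let $\mathbb E_i$ denote expectation given that $X$ lies in cube $i$, and put $g=\tau-c$. In S, $\mathbb ER_i=\mathbb E_i[e(1-e)g]$. In U,
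$$\mathbb ER_i=\mathbb E_i[e(1-\mathbb E_ie)g]+\operatorname{Cov}_i(e,m_0).$$
The covariance is at most $CN^{-(\alpha+\beta)/d}$ in absolute value. This proves the first assertion.

2. Apart from that covariance, $\mu_j=\int g\,d\nu_j$. Here $\nu_j$ is a positive measure on cell $j$, with mass at least $1/16$ and Lebesgue density at most $4M$. Let $\Pi$ denote Lebesgue averaging over cells. Then
$$\|\mu\|_{\rm all}\ge\|\Pi g\|_2/16-4\|g-\Pi g\|_2-B.$$

3. Group the cells into cubic blocks with $b$ cells per side, where $b$ is a fixed power of two. On each block, $g$ is within $C_\gamma(bM^{-1/d})^\gamma$ of a polynomial $Q$ of degree less than $\gamma$. Equivalence of norms on polynomials gives $\|Q-\Pi Q\|_2\le C_\gamma b^{-1}\|Q\|_2$ on the block. Taking $b$ large yields
$$\|g-\Pi g\|_2\le\|g\|_2/200+C_\gamma M^{-\gamma/d}.$$
For $M<b^d$, this holds after enlarging $C_\gamma$. Substitute into step 2 and use $\|g\|_2\ge D(P)$. ∎

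## B Screening and confidence bounds

The *width* of a monomial is $F^+-F^-$.

**Lemma 2. (Coverage and widths)** At moment order $p_0$, w.o.p., either the procedure abstains or $F^-\le F\le F^+$ for every monomial. At moment order $p$, the following also hold w.o.p.

- **(a)** There is no abstention. On $J$, $|\mu_j|\lesssim z$. Outside $J$, $\tilde\theta_j/\mu_j\in[1/2,2]$.
- **(b)** Suppose that $p\le2$, or that every factor is a $w_\ell$. A monomial with levels $\ell_1,\dots,\ell_t$ has width
$$\lesssim\prod_i\ell_i^{1-p}\Big(1+\frac1M\prod_i\chi_{\ell_i}\Big).$$
- **(c)** A monomial with two levels $a\le L\le\Omega$ has width $\lesssim r^2$ if $aL\le C\Lambda$ and one of the following holds: $p\le2$ and $aL\ge T^2$, or $p>2$ and $a\ge T/\sqrt\kappa$.

Coverage and (b) also hold for monomials in the $w_\ell$ alone summed over all cells.

*Proof.*

1. **Envelopes.** The summands of $\hat w_\ell(j)$ are bounded by $\ell/k$ and have total variance at most $\ell w_\ell(j)/k$. Hence, w.o.p.,
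$$|\hat w_\ell-w_\ell|\le w_\ell/2+CH\ell/k.$$
If the procedure does not abstain, it follows that $w_\ell\lesssim\zeta_\ell$ in every cell. In that case,
$$\operatorname{Var}\hat\theta_\ell\le\sum_{a\le\ell}aw_a/k\lesssim\zeta_\ell^2+1/k.$$
Thus $|\hat\theta_\ell-\theta_\ell|\lesssim\zeta_\ell+k^{-1/2}$ w.o.p. In particular, $|\theta_{\ell_*}|\lesssim z$ on $J$.

   For levels $a$ between $\ell$ and $\ell_*$, we have $\zeta_a\le C\zeta_\ell$. Also $k^{-q}\le\zeta_\ell$. Summing $|\vartheta_a|\le w_a$ therefore gives $|\theta_\ell|\lesssim\zeta_\ell+k^{-1/2}$ on $J$.

2. **Coverage.** Condition on the screening fold. By step 1 and $|\hat\vartheta_\ell|\le\hat w_\ell$, no factor is clipped, w.o.p., once $a_0$ is large enough. The factors are bounded by a power of $n$. Clipping therefore changes their expectations by less than every power of $1/n$, which is absorbed by $Z/M$.

   The $\xi_j$ are independent and bounded by $Z$. Put $v=\sum_{j\in J}\mathbb E\xi_j^2$. Bernstein's inequality, applied to $\xi_j$ and $\xi_j^2$, gives
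$$\Big|\sum_{j\in J}(\xi_j-\mathbb E\xi_j)\Big|\le\sqrt{Hv}+HZ,\qquad\Big|\sum_{j\in J}\xi_j^2-v\Big|\le v/2+CHZ^2.$$
These inequalities prove coverage and bound the width by
$$\lesssim\sqrt{\langle\mathbb E\xi^2\rangle/M}+Z/M.\tag{5}$$
The set $J$ was needed only for factors $\theta_\ell$.

3. **Part (a).** At moment order $p$, (4) and step 1 exclude abstention. The estimate $\tilde\theta_j$ has bias at most $Cz$, variance at most $Cz^2$, and summands bounded by $Cz$. Thus $|\tilde\theta_j-\mu_j|\le CHz$ w.o.p., which gives (a).

4. **Part (b).** The second moment of $\hat w_\ell$ or $\hat\vartheta_\ell$ is at most $C\ell^{2-2p}\chi_\ell$, and its envelope is $\ell^{1-p}\chi_\ell$. On $J$,
$$\mathbb E\hat\theta_\ell^2\lesssim z^2+\ell^{2-2p}+(1+\ell^{2-p})/k.$$
For $p\le2$, we have $z^2\le4k^{-2q}\le4\ell^{2-2p}\chi_\ell$. The same second-moment and envelope bounds then apply to $\hat\theta_\ell$, up to logarithms. Insert them in (5) and use $\sqrt x\le1+x$.

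5. **Part (c), $p\le2$.** Since $L^p\le CN$, part (b) gives width
$$\lesssim(aL)^{1-p}+aL\,M/N^2\lesssim r^2.$$

6. **Part (c), $p>2$.** Put $\sigma^2=r^2\kappa^{p-1}+1/k$. A factor at level $\ell\ge T/\sqrt\kappa$ has second moment $\lesssim\sigma^2$ and envelope $\lesssim\sigma+\ell/k$. By (5), the width is
$$\lesssim\sigma^2/\sqrt M+\sigma L/N+aL\,M/N^2.$$
The first term is $\lesssim r^2$ by (2). Since $L\le C\sqrt N$ and $k^{-1/2}\le\sigma$, the second is at most a constant times the first. The third is $\lesssim r^2$ by assumption. ∎

## C Calibration and attainment

**Lemma 3. (Null inequalities)** If the law has moment order $p_0$ and $\|\mu\|\le B$, then (I1), (I2) and (I3) hold, whatever the set $J$.

*Proof.*

1. Moment order $p_0$ gives $\|w_\ell\|^2\le C\ell^{1-p_0}\langle w_\ell\rangle$. It also gives $\sum_{\ell>N^{1/p_0}}w_\ell\le CN^{-q_0}$ in every cell. Hence
$$\|\theta_L\|\le B+t(L).\tag{6}$$
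Cauchy–Schwarz now gives (I1).

2. In each cell, $|\theta_T|\le|\theta_\Omega|+\sum_{T<L\le\Omega}w_L$. This remains true with $w_L$ replaced by $y_L=\min\{|\theta_T|,w_L\}$. For (I2), it therefore suffices to show $\|y_L\|\le\Gamma_L$. This is immediate for $L\le T\sqrt\kappa$.

   For larger $L$, put $b=T^2/L$. Since $|\theta_T|\le|\theta_b|+\sum_{b<a\le T}w_a$,
$$y_L\le\min\{|\theta_b|,w_L\}+\sum_{b<a\le T}\min\{|\theta_T|,w_a,w_L\}.$$
The first term has squared norm at most
$$\langle|\theta_b|w_L\rangle\le\left(\langle\theta_b^2w_L\rangle\langle w_L\rangle\right)^{1/2}.$$
Each remaining term has squared norm at most $\langle w_aw_L\rangle$, and also at most
$$\langle|\theta_T|\sqrt{w_aw_L}\rangle\le\left(\langle\theta_T^2w_a\rangle\langle w_L\rangle\right)^{1/2}.$$
This proves (I2).

3. Put $h_a=\theta_\Omega-\theta_{L_a}$. The left side of (I3) equals
$$\langle\theta_T\theta_\Omega\rangle-\sum_{U<a\le T}\langle\vartheta_ah_a\rangle.\tag{7}$$
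Let $v_a=|\theta_\Omega|+|\theta_{T^2/a}|$. Since $T^2/a\le L_a$,
$$|h_a|\le\min\{|h_a|,v_a\}+\sum_{T^2/a<L\le L_a}w_L.$$
Hölder's inequality gives
$$\langle w_a\min\{|h_a|,v_a\}\rangle\le\langle w_av_a^{2/3}|h_a|^{1/3}\rangle\le\left(\langle w_a^3\rangle\|v_a\|^2\langle|h_a|\rangle\right)^{1/3}.$$
Now use $|h_a|\le\sum_{L_a<L\le\Omega}w_L$ and (6). It follows that $|\langle\vartheta_ah_a\rangle|\le\Psi_a$, which proves (I3). ∎

**Lemma 4. (Level and power at one tuning)** At moment order $p_0$, a candidate with $\|\mu\|_{\rm all}\le B$ is retained w.o.p. At moment order $p$, a candidate with $\|\mu\|_{\rm all}\ge(\log n)^C(r+B)$ is rejected w.o.p.

*Proof.*

1. **Cells outside $J$.** Given the screening fold, $p_0\le2$ and $\|u\|_{\rm all}=1$ imply
$$N^{-1}\sum_i\mathbb E|u_{j(i)}R_i|^{p_0}\le C.$$
The clipped average in step 2 of Algorithm 1 has bias at most $CN^{-q_0}$ and variance at most $CN^{-2q_0}$. Its summands are bounded by $N^{-q_0}$. It is therefore within $CHN^{-q_0}$ of $\langle u\mu\rangle_{\rm all}$ w.o.p. Together with Lemmas 2 and 3, this proves the level assertion.

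   At moment order $p$, Lemma 2(a) gives $\langle u\mu\rangle_{\rm all}\ge\|\mu1_{J^c}\|_{\rm all}/4$. This settles power when that norm is at least $\|\mu\|_{\rm all}/2$. Otherwise $s:=\|\mu\|\ge\|\mu\|_{\rm all}/2$. We show that step 3 of the algorithm then rejects. A superscript $+$ on an expression denotes substitution of upper bounds.

2. **Common estimates.** By (4) and Lemma 2(b), $\langle w_\ell\rangle^+\lesssim\ell^{1-p}+\ell/N$. For $\ell\le N^{1/p_0}$, we have $\ell^{2-p_0}/N\le N^{-2q_0}$. For $\ell\ge\Omega$, we have $\ell^{1-p}\le\ell/N$. Consequently,
$$t(L)^+\lesssim L^{1-\bar p}+r,\qquad t(\Omega)^+\lesssim r,\qquad\langle w_L\rangle^+\lesssim L^{1-p}\quad(L\le\Omega).$$
By (4), $\|\theta_\ell-\mu\|\le Cr$ for $\ell\ge T$. By Lemma 2(c), $\langle\theta_T^2\rangle$ has width $\lesssim r^2$.

3. **Pair case.** The left side of (I1) has lower bound at least $s^2-(\log n)^C(sr+r^2)$. Since $(T\kappa)^{1-\bar p}\asymp r$, the right side has upper bound $\lesssim(s+r)(r+B)$. The candidate is rejected.

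4. **Triple case, $p\le2$.** Every quadratic monomial in $\Gamma_L$ has a product of levels between $T^2$ and $\kappa T^2$. Its upper bound is $\lesssim r^2$.

   By (3), $\chi_\ell\le C\{1+(\kappa\ell/T)^p\}$. For $a\le T$, this gives $\chi_T^2\chi_a/M\le C\kappa^{p-1}$. Thus, when $aL>\kappa T^2$,
$$\langle\theta_T^2w_a\rangle^+\langle w_L\rangle^+\lesssim(aL)^{1-p}(s^2+r^2\kappa^{p-1})\lesssim r^2(s^2+r^2).$$

   Next let $L=\lambda T$ with $\lambda>\sqrt\kappa$, and put $b=T/\lambda$. If $b<1$, the term involving $\theta_b$ is zero. Otherwise, $\chi_L/M\le C$ and $p\le2$ give
$$\chi_b^2\chi_L/M\le C\left(1+\kappa^{p-1}\lambda^{-p}\right)\le C.$$
Hence
$$\langle\theta_b^2w_L\rangle^+\langle w_L\rangle^+\lesssim L^{2-2p}(s^2+b^{2-2p})\lesssim r^2(s^2+r^2).$$

   The right side of (I2) therefore has upper bound $\lesssim B+\sqrt{r(s+r)}$. The left side has lower bound at least $s-(\log n)^Cr$. The candidate is rejected.

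5. **Triple case, $p>2$.** First, $U\Omega\le C\Lambda$. Indeed, (3) gives $N\ge C^{-1}\kappa^{p+1}T^p$. With the other quantities fixed, $U\Omega/\Lambda$ is of order a negative power of $N$. At $N=\kappa^{p+1}T^p$, it is of order $\kappa^{1/p-1/2}\le1$.

   Lemma 2(c) now applies to every quadratic monomial in (I3). When $h_a\ne0$, (4) gives $|\vartheta_ah_a|\le C(\kappa T^2)^{1-p}\le Cr^2$. By (7), the left side has lower bound at least $s^2-(\log n)^C(sr+r^2)$.

   In $\Psi_a$, we have $\langle w_aw_L\rangle^+\lesssim r^2$ and $\|\theta_{T^2/a}\|^+\lesssim s+r$. Write $a=T/x$, with $1\le x<\sqrt\kappa$. Lemma 2(b) and (3) give
$$\langle w_a^3\rangle^+\lesssim r^3x^{3p-3}\left(1+\kappa^{p-1}x^{-3p}\right),\qquad\sum_{L_a<L\le\Omega}\langle w_L\rangle^+\lesssim r(\kappa x)^{1-p}.$$
Their product is
$$\lesssim r^4\left\{(x^2/\kappa)^{p-1}+x^{-p-2}\right\}\lesssim r^4.$$
The right side of (I3) therefore has upper bound
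$$\lesssim(s+r)(r+B)+r^{4/3}(s+r+B)^{2/3}.$$
The candidate is again rejected. ∎

## D Full-record lower bounds

All laws in this appendix have $f\equiv1$, $e\equiv1/2$, and $Y=0$ on the control arm. They belong to both experiments. Constants may now depend on $p$ and $\gamma$.

Fix a nonzero smooth function $0\le\varphi\le1$, compactly supported in the open unit cube and vanishing on half of it. For small $r$, divide the unit cube into $M\asymp r^{-\delta}$ congruent cells. Let $\varphi_j$ be the rescaled copy of $\varphi$ on cell $j$. With a small enough constant in the choice of $M$, every function

$$\tau_\sigma=\frac r2\sum_j\sigma_j\varphi_j,\qquad\sigma_j\in\{-1,1\},\tag{8}$$

belongs to $\mathcal H^\gamma$. Since $\tau_\sigma$ vanishes on half of the cube, its distance from the constants is of order $r$.

**Lemma 5. (Sparse compensation)** Let $p_0\le p<\infty$, and put

$$T=r^{-1/(p-1)},\qquad\kappa=\min\left\{T^{(p-p_0)/(p+p_0-2)},\ M^{1/(2p+1)}\right\}.$$

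There is $c_1>0$ with the following property for small $r$. If $n\le c_1T^p\sqrt{M\kappa}$, there are finite priors on $H_0(p_0)$ and on laws in $\mathcal M(p,\gamma)$ with effects (8) whose $n$-record mixtures are within total variation $1/2$.

*Proof.*

1. **Construction.** Put $L=\kappa T$, $\eta=\kappa^{1-p}/4$ and $\varepsilon=T^{-p}/\eta$. The definition of $\kappa$ gives $\varepsilon\le4T^{-p_0}\le1$ for small $r$.

   A treated record at $x$ in cell $j$ is *flagged* with probability $\varepsilon\varphi_j(x)$. Unflagged records have $Y=0$. A flagged record draws $Y$ from a law $\nu_j$ on $\{0,\pm T,\pm L\}$. Under either prior, the $\nu_j$ are independent copies of a random law $\nu$. Write
$$g=\nu(T)+\nu(-T),\qquad h=\nu(T)-\nu(-T),$$
and let $\sigma,\sigma'$ be independent fair signs. Any unassigned mass is placed at zero.

   Under the null prior, with probability $\eta^2$, set
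$$\nu(\sigma T)=\frac12,\qquad\nu(-\sigma L)=\frac1{2\kappa}.$$
Otherwise set $\nu(\pm T)=\eta/2$. Both choices have mean zero. Under this prior, $g$ has mean and variance
$$\bar g=\eta+\eta^2(1/2-\eta),\qquad v^2=\eta^2(1-\eta^2)(1/2-\eta)^2\le\eta^2/4.$$

   Under the alternative prior, set
$$g=\bar g+\sigma'v,\qquad h=\sigma\eta/2,\qquad\nu(\pm L)=\eta^2/(4\kappa).$$
Since $|h|\le g\le2\eta\le1/2$, this defines a probability law. The effect in cell $j$ is $\varepsilon\varphi_jTh=\sigma r\varphi_j/2$, as in (8).

2. **Moments.** Under the null, the conditional $p_0$-moment is at most
$$\varepsilon T^{p_0}\kappa^{p_0-1}=4\kappa^{p+p_0-2}T^{p_0-p}\le4.$$
Under the alternative, the conditional $p$-moment is at most
$$\varepsilon\left\{2\eta T^p+\eta^2L^p/(2\kappa)\right\}=2+1/8.$$

3. **One cell.** Reveal all covariates, treatments and flags. Their law is the same under both priors. Given them, outcomes in different cells are independent. A cell with $m$ flags has outcome law $\mathbb E\nu^{\otimes m}$. Let $d_m$ be the total variation between these laws under the two priors.

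   The priors agree on $\mathbb Eg$, $\mathbb Eh$, $\mathbb Eg^2$, $\mathbb Eh^2$, $\mathbb Egh$ and $\mathbb E\nu(\pm L)$. Hence $d_0=d_1=0$.

   They also agree on $\mathbb E\nu(y)\nu(y')$ for $y,y'\in\{\pm T\}$. Each such entry involving $\pm L$ is at most $\eta^2/(4\kappa)$. The entries involving zero are determined by the other entries and the common marginals. Thus
$$d_2\le C\eta^2/\kappa.$$

   Under either prior, $\mathbb E\{1-\nu(0)\}^2\le9\eta^2$. At least two of $m$ outcomes are therefore nonzero with probability at most $Cm^2\eta^2$. A configuration with one nonzero outcome $y$, at a given position, has probability $\mathbb E\nu(y)+O(m\eta^2)$. The leading term is common to both priors, and the probability of the all-zero configuration is determined by the others. Therefore
$$d_m\le Cm^2\eta^2\le Cm(m-1)(m-2)\eta^2\qquad(m\ge3).$$

4. **All cells.** The number of flags in a cell is binomial with mean at most $n\varepsilon/M$. Put $x=nT^{-p}/M$. Subadditivity of total variation and the binomial factorial moments give
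$$\mathrm{TV}\le CM\left\{\Big(\frac x\eta\Big)^2\frac{\eta^2}\kappa+\Big(\frac x\eta\Big)^3\eta^2\right\}\le C\left\{\frac{Mx^2}\kappa+Mx^3\kappa^{p-1}\right\}.$$
The hypothesis states that $Mx^2\le c_1^2\kappa$. Hence
$$\mathrm{TV}\le C\left\{c_1^2+c_1^3(\kappa^{2p+1}/M)^{1/2}\right\}\le1/2$$
for small $c_1$. Discarding the flags cannot increase total variation. ∎

## E Proofs of the main results

*Proof of Theorem 1.* Two mixtures within total variation $1/2$ force the sum of the errors to be at least $1/2$. We give one comparison for each term in (1), and then prove attainment.

1. **Unobserved outcomes.** Put $\varepsilon=1/(10n)$, $r=\varepsilon^{q_0}$ and $g(x)=rx_1$. Under the alternative, $Y=Ag(X)$. This outcome is bounded, and $D(P)=r/\sqrt{12}$.

   Under the null, a treated outcome equals $g(X)$ with probability $1-\varepsilon$, and $-(1-\varepsilon)g(X)/\varepsilon$ otherwise. Its conditional mean is zero. Its $p_0$-moment is at most $r^{p_0}(1+\varepsilon^{1-p_0})\le2$. The product laws are within total variation $n\varepsilon=1/10$.

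2. **The classical term.** Let treated outcomes take values $\pm1$, with mean zero under the null and mean (8) under the alternative. Draw the signs independently and uniformly. The one-record likelihood ratio is $1+AY\tau_\sigma(X)$. For two independent sign vectors $\sigma,\sigma'$,
$$1+\chi^2=\mathbb E\Big(1+\frac12\int\tau_\sigma\tau_{\sigma'}\Big)^n\le\exp(Cn^2r^4/M).$$
The inequality uses $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. The divergence is small when $r$ is a small multiple of $n^{-1/(2+\delta/2)}$.

3. **The adaptation penalty.** For finite $p$, apply Lemma 5. There,
$$T^p\sqrt{M\kappa}\asymp r^{-(1/q+\delta/2+\Delta/2)}.$$
Its hypothesis holds when $r$ is a small multiple of $n^{-1/(1/q+\delta/2+\Delta/2)}$. For $p=\infty$, the third term in (1) is dominated by the second. This completes the lower bound.

4. **Size.** Under the null, some grid candidate is within $1/n$ of the true constant. By Lemmas 1 and 4, it is retained at every tuning w.o.p.

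5. **Power.** Since $E$ is constant for $p\ge5/2$, assume $p\le5/2$. Round $p$ down and $d/\gamma$ up to the tuning grid. The law retains the rounded moment order. Because $E$ is Lipschitz on the tuning rectangle, the resulting $r$ satisfies $r\lesssim n^{-E}$. Also $M^{-\gamma/d}\le C_\gamma r$.

   If $D(P)\ge\rho_n$ and $a$ is large enough, Lemma 1 gives $\|\mu\|_{\rm all}\ge(\log n)^C(r+B)$ for every candidate. Lemma 4 rejects all candidates w.o.p. ∎

*Proof of Theorem 2.* Use the same cubes, folds and candidate grid. Take the tuning grid in $[p_0,2]\times[1,4]$, and fix one tuning and one candidate. Set $r=N^{-E_*}$, and define $M,k,T$ from $r$ as before. Here all norms run over every cell.

1. **Certified tail masses.** Apply the abstention rule of Section 5.2, and put
$$b_\ell^2=\min\left\{\langle w_\ell^2\rangle^+,\ C\ell^{1-p_0}\langle w_\ell\rangle^+\right\}.$$
At moment order $p_0$, Lemma 2 gives $\|w_\ell\|\le b_\ell$ w.o.p., unless the procedure abstains. At moment order $p$, for $\ell\le N^{1/p_0}$,
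$$b_\ell\lesssim\min\left\{\ell^{1-p}+\ell\sqrt M/N,\ \ \ell^{1-\bar p}+N^{-q_0}\right\}.$$
Since $E_*\le E_0(\bar p)\le E_0(p)$, we have $T^p\sqrt M\le CN$. Hence $b_\ell\lesssim\ell^{1-p}$ for $\ell\le T$.

   For $\ell>T$, we have $b_\ell\lesssim r$. Use the first bound when $\ell\le rN/\sqrt M$. Otherwise use the second, together with $(rN/\sqrt M)^{1-\bar p}\le Cr$ and $N^{-q_0}\le r$.

2. **Corrected scores.** Let $K$ and $K_\ell$ be the upward dyadic roundings of
$$\max\{N,r^{-1/S}\},\qquad\max\left\{N,\ \min\{r^{-1/S},(\ell^{1-p}/r)^{1/\alpha}\}\right\},$$
respectively. Let $\Pi_K(x,x')$ equal $K$ when its arguments share one of the $K$ equal intervals, and zero otherwise. Write $e_K$ for the corresponding interval average of $e$. Define
$$R_i^*=\sum_{\ell\le T}\left\{A_i-A_i'\,\Pi_{K_\ell}(X_i,X_i')/N\right\}(Y_i-cA_i)\,1\{\ell/2<V_i\le\ell\}.$$
Let $\hat\psi_j$ be its average over cell $j$, with mean $\psi_j$ and variance $\varsigma_j$.

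   Given $X_i$, the correction has mean $e_{K_\ell}(X_i)$ and second moment at most $K_\ell/N$. Therefore
$$\varsigma_j\le C\sum_{\ell\le T}\frac{\ell K_\ell\,w_\ell(j)}{Nk},\qquad\frac{\|\varsigma\|}{\sqrt M}\le\Sigma:=C\frac{\sqrt M}{N^2}\sum_{\ell\le T}\ell K_\ell b_\ell.$$

3. **Bias.** With no truncation and every $K_\ell$ replaced by $K$, the mean would be the cell average of
$$e(1-e_K)(\tau-c)+(e-e_K)m_0.$$
The second term has cell average $O(K^{-S})$, because $e-e_K$ averages to zero on each of the $K$ intervals. Also $|e_K-e_{K_\ell}|\le CK_\ell^{-\alpha}$. Put
$$B'=C\Big\{\frac1n+K^{-S}+N^{-q_0}+\sum_{\ell\le T:\,K_\ell<K}K_\ell^{-\alpha}b_\ell+\sum_{T<\ell\le N^{1/p_0}}b_\ell\Big\}.$$
Under the null, the nearest candidate satisfies $\|\psi\|\le B'$. Under the alternative, the proof of Lemma 1 gives
$$\|\psi\|\ge D(P)/32-C_\gamma M^{-\gamma}-B'.$$

4. **The rule.** For two independent folds, $\langle\hat\psi\hat\psi'\rangle$ has mean $\|\psi\|^2$ and variance
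$$M^{-1}\langle2\psi^2\varsigma+\varsigma^2\rangle\le2\|\psi\|^2\Sigma+\Sigma^2.$$
Here we used $\max_j\varsigma_j\le\sqrt M\|\varsigma\|$. Let $Q$ be the median of $\lceil H\rceil$ independent replicates on new folds. Chebyshev's inequality and a binomial tail bound give, w.o.p.,
$$\|\psi\|^2/2-C\Sigma\le Q\le2\|\psi\|^2+C\Sigma.$$
Reject the candidate if $Q>2B'^2+C\Sigma$. This rule has the required level.

5. **Power.** At moment order $p$, step 1 gives $B'\lesssim r$. Indeed, $K_\ell<K$ implies $K_\ell^{-\alpha}\ell^{1-p}\le r$. It remains to bound
$$\Sigma\lesssim\frac{\sqrt M}{N^2}\max_{\ell\le T}\ell^{2-p}K_\ell.$$
The entry $N$ in the definition of $K_\ell$ contributes at most $CT^{2-p}\sqrt M/N\le Cr^2$.

   The other entry contributes a function of $\ell$ that is nondecreasing up to $\ell_0=r^{-\beta/(S(p-1))}$ and is a pure power afterwards. Its value at $T$ is covered by the preceding bound. Its value at $\ell_0$ is at most
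$$C\,\frac{\sqrt M}{N^2}\,\ell_0^{2-p}r^{-1/S}\le Cr^2\,N^{-2}r^{-2/E_4(p)}\le Cr^2.$$
Thus $\Sigma\lesssim r^2$, and every candidate is rejected when $D(P)\ge(\log n)^Cr$.

   Combine tunings and candidates as in the proof of Theorem 1. Finally, $H_0(p)\subseteq H_0(p_0)$, so the lower bound of [S] proves optimality when $E_*=E_4(p)$. ∎

*Proof of Corollary 1.* If $F(p)\ge1$, the minimax exponent is $E_0(p)$. For $p_0<p$, we have $\Delta>0$ and hence $E<E_0(p)$. The laws in the lower bound of Theorem 1 belong to the model of Section 6, which proves the first assertion.

If $F(p)<1$, then $E_4(p)<E_0(p)<q$. By continuity, $E_4(p)\le\min\{q_0,E_0(\bar p)\}$ for $p_0$ close to $p$. Theorem 2 gives the second assertion. ∎

## References

[S] The source paper, on minimax separation for conditional mean treatment-effect homogeneity under finite conditional outcome moments. Title and authors are not given in the available copy.

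Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Batu, T. and Canonne, C. (2017). Generalized uniformity testing. *FOCS*.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

Crump, R., Hotz, V. J., Imbens, G. and Mitnik, O. (2008). Nonparametric tests for treatment effect heterogeneity. *Rev. Econ. Stat.* 90.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

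Ingster, Y. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.

Lu, H. and Song, X. (2026). Orthogonal integrated conditional moment tests for treatment effect heterogeneity. arXiv:2607.12622.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

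Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

Yu, F. (2026). A variance-based test for heterogeneous treatment effects. arXiv:2607.17451.
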